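# How much independence does quantum spectrum estimation need? Weak Schur sampling on k-wise independent copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visnevskyi and Mančinska showed that spectrum estimation by weak Schur sampling tolerates Wasserstein noise, but that correct single-copy marginals alone do not suffice. They asked what happens when $k$-body marginals are constrained. We determine the minimax error when $n$ possibly entangled registers have all $k$-body marginals exactly equal to $\rho^{\otimes k}$. For every $k\ge2$, every $n$, and every dimension $d$ above an absolute constant, the error in total variation is
$$\Theta\left(\min\left\{1,\ \frac{\min\{d/\sqrt n,\ (d^2/n)^{1/4}\}}{\min\{k,\log d\}}\right\}\right).$$
Thus the Keyl–Werner estimator, which is suboptimal on i.i.d. copies, has the optimal rate for every fixed $k\ge 2$. Independence of order $\log d$ is necessary and sufficient for the optimal i.i.d. rate. For $k\le c\log d$, the lower bound comes from two $k$-wise independent inputs with separated target spectra and *identical* weak Schur sampling laws. For larger $k$ it is Wang's i.i.d. bound. The upper bound uses weak Schur sampling with a new classical post-processing. If the marginals are only $\varepsilon$-close to $\rho^{\otimes k}$, the minimax error for fixed $k\ge2$ and large $d$ is $\Theta_k(\min\{1,d/\sqrt n+\sqrt{d\varepsilon}\})$.

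## 1. Introduction

The copy complexity of quantum spectrum estimation was recently settled for perfect copies [BST26, Wan26]. The optimal algorithm beats the estimator of Keyl and Werner [KW01] by powers of $\log d$. Shortly afterwards, Visnevskyi and Mančinska [VM26] proved that the Keyl–Werner estimator survives imperfect copies, provided the input is close to the ideal one in the quantum Wasserstein distance. They also showed that a promise on single-copy marginals is too weak for any estimator.

We study the promises on $k$-body marginals that they left open. Our main result is an example showing that correlations which are invisible on any $k$ copies limit the gain over the Keyl–Werner copy complexity to a power of $k$. A matching estimator shows that the example is optimal up to constants.

### Setup

Let $\rho$ be an unknown state on $\mathbb C^d$ with sorted spectrum $\mathbf p$. Weak Schur sampling (WSS) measures $n$ registers jointly and returns a partition $\lambda\vdash n$. On $\rho^{\otimes n}$, the Keyl–Werner estimator $\lambda/n$ has expected total variation error $O(d/\sqrt n)$ [OW16]. Put
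$$\varphi=\varphi(n,d)=\min\{d/\sqrt n,\ (d^2/n)^{1/4}\}.$$
The best possible error on $\rho^{\otimes n}$ is of order $\min\{1,\varphi/\log d\}$ [BST26, Wan26].

We call an input *$k$-wise independent with target $\rho$* if any $k$ of its registers are exactly in the state $\rho^{\otimes k}$. Nothing else is assumed about it.

### Motivation of the problem

A source is usually checked a few copies at a time, whereas WSS acts on about $d^2$ copies at once. A $k$-wise independent source passes every check on $k$ copies perfectly. It is therefore natural to ask how much of the i.i.d. theory such checks can justify.

The question also tests how far the bound of [VM26] can be improved. Its statistical term $d/\sqrt n$ is shown there to be optimal only up to a logarithm. One might hope that better post-processing removes this logarithm in every noise model that WSS tolerates. We show that it does not.

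### 1.1. Our results

**Result 1 (Indistinguishable inputs, Theorem 6).** *Let $2\le k\le c\log\min\{n,d\}$. There are two $k$-wise independent inputs whose target spectra are at distance at least $c\min\{1,\varphi/k\}$, and which become the same state after a common Haar-random rotation of the registers.*

The idea is to exchange signal and noise. Take two states $\sigma_0,\sigma_1$ with different spectra and the same first $k$ power sums. The target $\rho_e$ is a weighted direct sum of $\sigma_e$ and a maximally mixed block. Inside the maximally mixed block we hide copies of the *other* state $\sigma_{1-e}$, together with a *filler state* that cancels their contribution to every $k$-body marginal. Both inputs then consist of copies of $\sigma_0$, copies of $\sigma_1$ and the same filler.

The work lies in constructing the filler. Its marginals must be those of a formal spectrum in which some eigenvalues have multiplicity $-1$.

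**Result 2 (The minimax error, Theorem 9).** *Let $k\ge2$, let $d$ exceed an absolute constant, and put $L=\min\{k,\log d\}$. The minimax expected error over $k$-wise independent inputs is $\Theta(\min\{1,\varphi/L\})$, with absolute constants. Equivalently, expected error $\delta$, for $\delta$ below an absolute constant, takes*
$$\Theta\big(d^2\min\{(\delta L)^{-2},(\delta L)^{-4}\}\big)$$
*copies.*

The estimator fits a candidate spectrum to an analytic function of $\lambda$. This function is an $n$-body observable, so $k$-wise independence does not determine its law. We bound its squared deviation by a $k$-body operator, whose expectation can be computed on perfect copies.

**Result 3 (Approximate marginals, Propositions 2 and 10).** *Let $2\le k\le n$, and suppose that every $k$-body marginal is within trace distance $\varepsilon$ of $\rho^{\otimes k}$. The Keyl–Werner error is at most $d/(2\sqrt n)+\sqrt{d\varepsilon}$. Every estimator has worst-case error $\Omega(\min\{1,\sqrt{d\varepsilon/k}\})$.*

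### 1.2. Applications

*Optimality of the Keyl–Werner estimator.* For fixed $k\ge2$ and large $d$, both terms in $d/\sqrt n+\sqrt{d\varepsilon}$ are necessary up to factors depending only on $k$. No logarithmic gap remains. In contrast to the Wasserstein model, the noise floor must depend on the dimension.

*Limits of few-copy certification.* Fix $k$. For large $d$, every algorithm that reaches a small constant error with $o(d^2)$ perfect copies fails to do so on some source whose $k$-copy statistics are all perfect. This applies to the algorithms of [PSTW26, BST26] and to any modification that keeps their copy complexity.

### 1.3. Connections to existing work

*Perfect copies.* Pelecanos, Spilecki, Tang and Wright [PSTW26] first beat the Keyl–Werner estimator. Fanizza, O'Donnell and Wadhwa [FOW26] proved a $d^{2-o(1)}$ lower bound. Wang [Wan26] and Bakshi, Singh and Tan [BST26] obtained the tight lower and upper bounds. These lower bounds use moment matching, as ours does. On perfect copies, however, matching $k$ moments still lets a measurement use moment $k+1$. The exchange hides all higher moments at once.

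From [BST26] we borrow two ideas for the upper bound: approximation that improves near zero, and the use of the sign of a difference of counting functions as a test function. Their algorithm learns a filter from some copies and applies it to fresh ones. Its analysis needs independence between the two stages, which is unavailable here.

*Marginal constraints.* Weakly almost-i.i.d. sources were introduced by Girardi, De Palma and Lami; see [GDDL26]. Rizzo et al. [RGLEL26] prove robustness of Schur–Weyl coding under a condition on the average two-body marginal. Proposition 2 is in the same spirit. It is the argument of O'Donnell and Wright [OW16], with attention to which marginals it uses. Classically, the independence required by a given task is a well-studied question; see for example [BGP12, PT13].

*Random partitions.* The filler construction uses Schur measures [Oko01] and the difference-operator method of Borodin and Corwin [BC14]. Central limit theorems for positive measures on partitions appear in [IO02, BG18]. We need a quantitative version for a signed measure, followed by an exact positive realisation of its low moments. The equation fitted by our estimator is suggested by Biane's link between Young diagrams and free probability [Bia98].

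| Work | Promise on the input | Copies for small error $\delta$ |
|---|---|---|
| [KW01, OW16] | i.i.d. | $O(d^2/\delta^2)$ |
| [BST26, Wan26] | i.i.d. | $\Theta(d^2\min\{(\delta\log d)^{-2},(\delta\log d)^{-4}\})$ |
| [VM26] | Wasserstein distance at most $n\varepsilon$ | $O(d^2/(\delta-\varepsilon)^2)$ for $\delta>\varepsilon$ |
| [VM26] | exact one-body marginals | no number suffices |
| **This work** | exact $k$-body marginals, $k\ge2$ | $\Theta(d^2\min\{(\delta L)^{-2},(\delta L)^{-4}\})$ |

### Organisation

Sections 2 and 3 fix the notation and the model. Section 4 constructs the filler, and Section 5 gives the example. Section 6 proves the matching upper bound. Section 7 treats approximate marginals, and Section 8 lists open questions.

## 2. Preliminaries

### 2.1. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, $T$ is the trace distance, and $m^{\downarrow j}=m(m-1)\cdots(m-j+1)$. For sorted nonnegative vectors $a,a'$ of equal length,
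$$\|a-a'\|_1=\int|\Xi|,\qquad \Xi(t)=\#\{i:a_i>t\}-\#\{i:a_i'>t\}.\tag{1}$$
In particular, appending the same entries to both vectors and sorting again does not change their distance.

### 2.2. Schur–Weyl duality

We have $(\mathbb C^d)^{\otimes n}\cong\bigoplus_\lambda V_\lambda\otimes M_\lambda$, where $\lambda\vdash n$ has at most $d$ rows. WSS measures the block projectors $\Pi_\lambda$. We write $\chi^\lambda$ and $\dim\lambda$ for the character and dimension of the $S_n$-representation $M_\lambda$. An operator commuting with every $U^{\otimes n}$ lies in the span of the permutations, so it is determined by its traces against them.

### 2.3. Polynomial functions on Young diagrams

For a partition $\mu$, put
$$\Sigma_\mu(\lambda)=|\lambda|^{\downarrow|\mu|}\,\frac{\chi^\lambda(\mu\cup1^{|\lambda|-|\mu|})}{\dim\lambda},$$
with value zero if $|\lambda|<|\mu|$. Put also $P_j(\lambda)=\sum_i[(\lambda_i-i)^j-(-i)^j]$.

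We use the following theorem of Kerov and Olshanski [IO02, Sections 1 and 4]. The $\Sigma_\mu$ with $|\mu|\le k$ span the same space as the products $P_{j_1}\cdots P_{j_v}$ with $\sum_a j_a\le k$. We call its elements *polynomial functions of degree at most $k$*.

## 3. Problem setup

**Definition 1.** A state $\omega$ on $(\mathbb C^d)^{\otimes n}$ is *$k$-wise independent with target $\rho$* if its marginal on any $j\le k$ registers is $\rho^{\otimes j}$. The minimax error is
$$R_k(n,d)=\inf\ \sup_{\rho,\omega}\ \mathbb E^{\omega}\big[\tfrac12\|\hat{\mathbf p}-\mathbf p\|_1\big].$$
The infimum is over all measurements and estimators, and the supremum is over all such pairs $(\rho,\omega)$.

Since registers can be discarded, $R_k(n,d)$ is non-increasing in $n$.

**Proposition 2 (Two-body marginals suffice for Keyl–Werner).** *Let $n\ge2$, and let $\bar\omega_2$ be the marginal of $\omega$ averaged over ordered pairs of registers. If $T(\bar\omega_2,\rho^{\otimes2})\le\varepsilon$, then*
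$$\mathbb E^\omega\|\lambda/n-\mathbf p\|_2^2\le \frac dn+4\varepsilon,\qquad \mathbb E^\omega\big[\tfrac12\|\lambda/n-\mathbf p\|_1\big]\le\frac d{2\sqrt n}+\sqrt{d\varepsilon}.$$

*Proof.* The sum of swaps over ordered pairs acts on block $\lambda$ as $\sum_i\lambda_i^2-\sum_i(2i-1)\lambda_i$. Since $\lambda$ is sorted, the second sum is at most $dn$. Hence
$$\mathbb E\|\lambda/n\|_2^2\le d/n+\operatorname{Tr}\rho^2+2\varepsilon.$$
Consider the observable $\sum_t\rho_t$, where $\rho_t$ is $\rho$ acting on register $t$. Its largest eigenvalue on block $\lambda$ is $\langle\lambda,\mathbf p\rangle$. Hence $\mathbb E\langle\lambda/n,\mathbf p\rangle\ge\operatorname{Tr}\rho^2-\varepsilon$. Expanding the square gives the first bound, and Cauchy–Schwarz gives the second. ∎

## 4. Filler states

The next lemma realises the first $k$ marginals of a formal spectrum that consists of $D$ copies of $x$, with $y_1,\dots,y_r$ removed.

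**Lemma 3 (Filler).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $x,y_1,\dots,y_r\ge0$ and $N=D-r\ge1$. Suppose that $\ell=Dx-\sum_iy_i$ is a positive integer and $\sum_iy_i\le\ell$. Put $s=\sqrt\ell$, and assume one of the following.*

- *Dense case: $x\ge100s$ and $|y_i-x|\le c_0s$ for all $i$. Put $b=x$.*
- *Sparse case: $x,y_i\le c_0s$ for all $i$, and $N\ge10s$. Put $b=0$.*

*Let $\Lambda=s^2/(s+b)$ and $2\le k\le c_1\log\Lambda$. Then there is a state $\tau_\ell$ on $(\mathbb C^N)^{\otimes\ell}$, invariant under permutations and under every $U^{\otimes\ell}$, such that for all $\pi\in S_k$,*
$$\operatorname{Tr}[\tau_\ell\,\pi]=\prod_{\text{cycles }o\text{ of }\pi}v_{|o|},\qquad v_j=\ell^{-j}\Big(Dx^j-\sum_iy_i^j\Big).\tag{2}$$

*Proof.* We first describe a signed measure on diagrams that satisfies (2), and show that its low moments are almost Gaussian. We then realise these moments exactly by a probability measure.

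The constant $c_1$ is chosen last. It lets us bound any factor $C^k\log\Lambda$ by any fixed positive power of $\Lambda$. Note that $\Lambda\le s$.

**Step 1** *(a signed expectation).* Let $S_\lambda(v)$ be the Schur function evaluated at the power sums $v_j$. Define
$$\tilde{\mathbb E}_m g=\sum_{\lambda\vdash m}g(\lambda)\dim\lambda\ S_\lambda(v).$$
The Frobenius character formula and $v_1=1$ give $\tilde{\mathbb E}_m\Sigma_\mu=m^{\downarrow|\mu|}\prod_iv_{\mu_i}$.

It suffices to find a probability measure $P$ on partitions of $\ell$ with at most $N$ rows that agrees with $\tilde{\mathbb E}_\ell$ on polynomial functions of degree at most $k$. Then $\tau_\ell=\sum_\lambda P(\lambda)\Pi_\lambda/\operatorname{Tr}\Pi_\lambda$ satisfies (2).

Let $\tilde{\mathbb E}$ be the average of $\tilde{\mathbb E}_m$ over $m\sim\mathrm{Poisson}(\ell)$. Then
$$\tilde{\mathbb E}\,\Sigma_\mu=\prod_j\Big(Dx^{\mu_j}-\sum_iy_i^{\mu_j}\Big).\tag{3}$$

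**Step 2** *(cumulants).* For a function $f$, set
$$Y_f(\lambda)=\sum_{i\ge1}\Big[f\Big(\frac{\lambda_i-i-b}s\Big)-f\Big(\frac{-i-b}s\Big)\Big].$$
Write $q=e^{t/s}$. Let $Y(t)$ be $Y_f$ for $f(\xi)=e^{t\xi}$, plus a constant. The constant is $q^{-b}(1-q^{-N})/(q-1)$ in the dense case and $1/(q-1)$ in the sparse case.

Put $w=b+su$ and $\Theta(w)=e^w(w-x)^D/\prod_i(w-y_i)$. We claim that, as Laurent series in $t_1,\dots,t_m$,
$$\tilde{\mathbb E}\prod_{a=1}^mY(t_a)=\oint\!\cdots\!\oint\prod_{a<a'}(1+K_{aa'})\prod_aI_a\,\frac{du_a}{2\pi i},\tag{4}$$
where the contours are $|u_a|=2-(a-1)/m$ and
$$I_a=\frac{s\,q_a^{-N-b}\,\Theta(q_aw_a)}{(q_a-1)w_a\,\Theta(w_a)},\qquad K_{aa'}=\frac{(q_a-1)(q_{a'}-1)w_aw_{a'}}{(q_aw_a-w_{a'})(w_a-q_{a'}w_{a'})}.$$

To prove this, keep $s$ and $b$ fixed, and first replace the multiplicities $D,-1,\dots,-1$ by positive integers. This gives an ordinary list $x_1,\dots,x_N$. Formula (3) then describes the Schur measure, whose weights are the normalised terms of
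$$\sum_\lambda S_\lambda(x_1,\dots,x_N)\frac{\dim\lambda}{|\lambda|!}=\prod_ie^{x_i}.$$
Let $\mathcal D_q$ be the operator that multiplies by the Vandermonde determinant, sums the $N$ substitutions $x_j\mapsto qx_j$, and divides by the Vandermonde determinant. Its eigenvalue on $S_\lambda$ is $\sum_{i\le N}q^{\lambda_i+N-i}$. By residues,
$$\frac{\mathcal D_q\prod_if(x_i)}{\prod_if(x_i)}=\oint\frac{f(qw)}{f(w)}\prod_i\frac{qw-x_i}{w-x_i}\ \frac{dw}{2\pi i\,(q-1)w},$$
for a contour that encloses the $x_i$ and no other pole. If it also encloses $0$, as in the sparse case, the right side gains $1/(q-1)$. The integrand is again a product over the $x_i$. Iterating from $f(x)=e^x$ therefore gives (4). Every Laurent coefficient on either side of (4) is a polynomial in the multiplicities, so (4) also holds for negative multiplicities.

Now define
$$\zeta(u)=u+\int\frac{\nu(da)}{u-a},\qquad \nu=\frac1\ell\Big(Dx\,\delta_{(x-b)/s}-\sum_iy_i\,\delta_{(y_i-b)/s}\Big).$$
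The real signed measure $\nu$ has mass $1$, total variation at most $3$, and support in $[-c_0,c_0]$. We have $w\Theta'/\Theta=N+b+s\zeta(u)$.

On the contours, $|w|/s^2\asymp1/\Lambda$. Replacing $w$ by $qw$ thus moves $u$ by $O(|t|/\Lambda)$. For $1\le|t_a|\le2k$ and $m\le2k$, it follows that
$$I_a=\frac{s^2e^{t_a\zeta(u_a)}}{t_aw_a}\Big(1+O\Big(\frac{|t_a|^2}\Lambda\Big)\Big),\qquad K_{aa'}=\frac{t_at_{a'}w_aw_{a'}}{s^4(u_a-u_{a'})^2}\Big(1+O\Big(\frac{k^2}\Lambda\Big)\Big).\tag{5}$$

Expand $\prod(1+K_{aa'})$ as a sum over graphs on $m$ vertices. Each integral factorises over connected components, so the joint cumulant is the sum over connected graphs.

To obtain the cumulant of $Y_{\xi^{j_1}},\dots,Y_{\xi^{j_m}}$ with $\sum_a j_a\le2k$, apply Cauchy's formula on $|t_a|=j_a$. There $\prod_a|I_a|\le C^k\Lambda^m$ and $|K_{aa'}|\le Ck^4/\Lambda^2$. A connected graph has $E\ge m-1$ edges, and there are at most $(2k)^{2E}$ graphs with $E$ edges. For $m\ge3$, the cumulant is therefore bounded in modulus by
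$$C^kk^{6(m-1)}\Lambda^{2-m}\le C^k(k^{12}/\Lambda)^{m-2}\le C^k\Lambda^{-m/6}.\tag{6}$$
For $m=2$ it equals $\mathcal V(\xi^{j_1},\xi^{j_2})+O(C^k/\Lambda)$, where
$$\mathcal V(f,g)=\oint\!\!\oint_{|u|>|u'|}\frac{f(\zeta(u))\,g(\zeta(u'))}{(u-u')^2}\,\frac{du\,du'}{(2\pi i)^2}.$$

**Step 3** *(the covariance is positive).* Take $c_0$ small. On the annulus $\frac12\le|u|\le2$, the function $\int|u-a|^{-2}\nu(da)$ is then $C^1$-close to $|u|^{-2}$. Its level set at $1$ is a smooth closed curve $\gamma$, close to the unit circle and symmetric under conjugation. Since
$$\operatorname{Im}\zeta(u)=\operatorname{Im}u\,\Big(1-\int\frac{\nu(da)}{|u-a|^2}\Big),$$
the function $\zeta$ is real on $\gamma$.

The form $\mathcal V$ is real on real polynomials. It is symmetric because $\oint f(\zeta)\,dg(\zeta)=0$. For a real polynomial $f$, split $\psi=f\circ\zeta$ into its nonnegative and negative Laurent parts $\psi_+$ and $\psi_-$. Then
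$$\mathcal V(f,f)=\frac1{2\pi i}\oint_\gamma\psi\,d\psi_+=-\frac1{2\pi i}\oint_\gamma\psi\,d\psi_-.$$
Add the two expressions and substitute $\psi=\bar\psi_++\bar\psi_-$, which holds on $\gamma$. The cross terms contribute a purely imaginary number. Taking real parts and applying Green's formula gives
$$\mathcal V(f,f)=\frac1{2\pi}\Big(\int_{\text{inside }\gamma}|\psi_+'|^2+\int_{\text{outside }\gamma}|\psi_-'|^2\Big).\tag{7}$$
So $\mathcal V$ is positive definite on polynomials modulo constants.

Let $f_1=\xi,f_2,\dots,f_k$ be orthonormal for $\mathcal V$, with $\deg f_j=j$ and with constants chosen so that $\psi_+(0)=0$. The curve $\gamma$ surrounds the disc of radius $\frac12$, so (7) bounds the coefficients of $\psi_+$ by $C^j$. For $|\xi|\le5$,
$$f_j(\xi)=\frac1{2\pi i}\oint_{|u|=8}\frac{\psi_+(u)\zeta'(u)}{\zeta(u)-\xi}\,du,$$
because the corresponding integral of $\psi_-$ vanishes. Hence the coefficients of $f_j$ have absolute sum at most $C^j$. Conversely, $\mathcal V(\xi^j,\xi^j)\le C^j$, so the coefficients of $\xi^j$ in the basis $(f_i)$ are at most $C^j$.

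Put $Z_j=Y_{f_j}-\tilde{\mathbb E}Y_{f_j}$, and give $Z_j$ weight $j$. Note that $Z_1=(|\lambda|-\ell)/s$. The polynomials in $Z_1,\dots,Z_k$ of weight at most $k$ are exactly the polynomial functions of degree at most $k$.

**Step 4** *(almost Gaussian moments at fixed size).* Let $G$ be a standard Gaussian vector. By Steps 2 and 3, every cumulant of $Z$ of order $m\ge2$ and weight at most $2k$ is within $C^k\Lambda^{-m/6}$ of the same cumulant of $G$.

Let $Z^\alpha$ be a monomial of weight at most $2k$. Only cumulants with multi-index at most $\alpha$ affect its expectation. On the torus $|\theta_j|=\sqrt{\alpha_j}$, their errors change the cumulant generating function by at most
$$C^k\sum_{m\ge2}\frac{(2k\Lambda^{-1/6})^m}{m!}\le C^k\Lambda^{-1/3}.$$
Exponentiating and applying Cauchy's formula on this torus gives
$$|\tilde{\mathbb E}Z^\alpha-\mathbb EG^\alpha|\le C^k\sqrt{\alpha!}\ \Lambda^{-1/3}.\tag{8}$$

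For a polynomial, write $\|\sum_\alpha c_\alpha z^\alpha\|_*=\sum_\alpha|c_\alpha|\sqrt{\alpha!}$. Let $H_\alpha$ range over the orthonormal Hermite polynomials in $z_2,\dots,z_k$ of weight at most $k$. There are at most $2^k$ of them, and their explicit coefficients give $\|H_\alpha\|_*\le C^k$.

The orthonormal polynomials of $\mathrm{Poisson}(\ell)$ are
$$\mathrm{Ch}_a(m)=\sqrt{a!}\,[t^a]\,e^{-ts}(1+t/s)^m.$$
For $1\le a\le k$, Cauchy's formula on $|t|=\sqrt a$ bounds the coefficient of $z_1^j$ in $\mathrm{Ch}_a(\ell+sz_1)$ by $e^a(2\sqrt a)^j/j!$. Hence $\|\mathrm{Ch}_a(\ell+sz_1)\|_*\le C^k$.

The map $m\mapsto\tilde{\mathbb E}_mH_\alpha(Z)$ is a polynomial of degree at most $k$. Expanding it in the $\mathrm{Ch}_a$ gives
$$\tilde{\mathbb E}_\ell H_\alpha(Z)=\sum_{a\le k}\mathrm{Ch}_a(\ell)\ \tilde{\mathbb E}\big[H_\alpha(Z)\,\mathrm{Ch}_a(\ell+sZ_1)\big].$$
For $\alpha\ne0$, the Gaussian counterpart of each expectation on the right is zero. By (8),
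$$\tilde{\mathbb E}_\ell H_0(Z)=1,\qquad|\tilde{\mathbb E}_\ell H_\alpha(Z)|\le C^k\Lambda^{-1/3}\quad(\alpha\ne0).\tag{9}$$

**Step 5** *(a diagram near the mean).* By Rouché's theorem, $\zeta'=1-u^{-2}+O(c_0)$ has exactly two zeros in the annulus, one near $1$ and one near $-1$. By symmetry both are real. So $\zeta$ maps the upper arc of $\gamma$ monotonically onto an interval $[\xi_-,\xi_+]$, where $\xi_\pm=\pm2+O(c_0)$.

Let $u(\xi)$ be the inverse map, and put
$$\varrho(\xi)=\frac1\pi\arg\big(b+su(\xi)\big)\in[0,1].$$
Extend $\varrho$ by its endpoint values. It is $0$ on the right. On the left it is $0$ in the dense case and $1$ in the sparse case. On $[-1,1]$ we have $\varrho\asymp\Lambda/s$ and $\varrho\le\frac34$.

Let $1\le|t|\le k$. By (4) and (5), $\tilde{\mathbb E}Y(t)$ is within $e^{C|t|}$ of
$$\frac st\oint_\gamma e^{t\zeta}\frac{dw}{2\pi i\,w}=s\int_{\xi_-}^{\xi_+}e^{t\xi}\varrho(\xi)\,d\xi+\frac st\,e^{t\xi_-}\varrho(\xi_-).\tag{10}$$
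The equality follows by pairing conjugate points of $\gamma$ and integrating by parts. Comparing constant terms in $t$ shows that $s\int_{\xi_-}^{\xi_+}\varrho$ equals $N$ in the dense case and $-s\xi_-$ in the sparse case.

Let $i_0=N$ in the dense case and $i_0=\lceil3s\rceil$ in the sparse case. In both cases $i_0\le Cs$ and $i_0\le N$. For $i\le i_0$, let $\xi_i$ be the largest solution of $s\int_{\xi_i}^\infty\varrho=i$, and put
$$\lambda^\circ_i=\lfloor b+s\xi_i\rfloor+i.$$
Put $\lambda_i^\circ=0$ for $i>i_0$. Since $\varrho\le1$, the first $i_0$ entries are non-increasing. The entry $\lambda_{i_0}^\circ$ is positive in the dense case. It is zero in the sparse case, where $s\xi_{i_0}=-i_0$. Thus $\lambda^\circ$ is a partition with at most $N$ rows.

The sum $\sum_{i\le i_0}e^{t\xi_i}$ differs from $s\int_{\xi_{i_0}}^\infty e^{t\xi}\varrho$ by at most the variation of $e^{t\xi}$ on $[-4,4]$. Rounding costs $e^{C|t|}i_0/s$. In the sparse case the remaining part of $Y(t)$ is $q^{-i_0}/(q-1)$, which is within $e^{C|t|}$ of $(s/t)q^{-i_0}$. Therefore $Y(t)(\lambda^\circ)$ is also within $e^{C|t|}$ of (10). Cauchy's formula on the circles $|t|=1,\dots,k$ now gives
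$$|Z_j(\lambda^\circ)|\le C^k\qquad(j\le k).\tag{11}$$

**Step 6** *(diagrams with prescribed statistics).* Let $z=(0,z_2,\dots,z_k)$ satisfy $|z|^2\le\log\Lambda$. We construct $\lambda(z)\vdash\ell$ with at most $N$ rows and
$$|Z(\lambda(z))-z|\le\Lambda^{-1/4}.\tag{12}$$

View the integers $\lambda_i^\circ-i$ as particles and the other integers as holes. For $1\le i\le k$, let $\eta_i=i/(2k)$, and take the window of sites within $s\Lambda^{-1/3}$ of $b+s\eta_i$. These windows are disjoint.

Each half of a window contains at least $c\Lambda^{2/3}$ particles and at least $cs\Lambda^{-1/3}$ holes. Moving a particle into an adjacent hole on its right reverses the order of exactly one particle–hole pair. We can therefore make any number up to $cs\Lambda^{1/3}$ of such moves inside the window. The same holds for moves to the left. None of these moves changes the number of rows.

Make $|m_i|$ moves in window $i$, in the direction given by the sign of $m_i$. This changes $Z_j$ by
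$$\sum_i\frac{m_i}s\big(f_j'(\eta_i)+O(C^k\Lambda^{-1/3})\big).$$
The matrix $(f_j'(\eta_i))$ has an inverse of norm at most $C^k$. This follows from Step 3, because the Lagrange polynomials at the equally spaced nodes $\eta_i$ have coefficients at most $C^k$.

Solve $\sum_im_if_j'(\eta_i)/s=z_j-Z_j(\lambda^\circ)$ over the reals. By (11), $|m_i|\le sC^k\sqrt{\log\Lambda}$, which is within the allowed range. The equation for $j=1$ reads $\sum_im_i=\ell-|\lambda^\circ|$. We can thus round the $m_i$ to integers while keeping their sum. The resulting diagram has size $\ell$ and satisfies (12).

**Step 7** *(exact correction).* Let $G=(0,G_2,\dots,G_k)$ have independent standard Gaussian entries $G_j$. Let $Q$ be the sub-probability law of $\lambda(G)$ on the event $|G|^2\le\log\Lambda$.

Mehler's formula $\sum_aH_a(z)^2r^a=(1-r^2)^{-1/2}e^{rz^2/(1+r)}$, at $r=\frac1{16}$, gives
$$|H_\alpha(z)|+|\nabla H_\alpha(z)|\le C^ke^{|z|^2/32}.$$
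Consequently the Gram matrix $\Gamma_{\alpha\beta}=\int H_\alpha(Z)H_\beta(Z)\,dQ$ equals $I+O(C^k\Lambda^{-3/16})$. Indeed, truncating $G$ costs at most $C^k\Lambda^{-3/16}\,\mathbb Ee^{|G|^2/4}$, and the error in (12) costs at most $C^k\Lambda^{1/16-1/4}$.

Solve $\sum_\beta\Gamma_{\alpha\beta}c_\beta=\tilde{\mathbb E}_\ell H_\alpha(Z)$. By (9), $c_\beta=\delta_{\beta0}+O(C^k\Lambda^{-3/16})$. On the support of $Q$,
$$\sum_\beta c_\beta H_\beta(Z)=1+O(C^k\Lambda^{-3/16+1/32})>0.$$
Hence $P=\big(\sum_\beta c_\beta H_\beta(Z)\big)Q$ is a probability measure that agrees with $\tilde{\mathbb E}_\ell$ on every $H_\alpha(Z)$. On partitions of $\ell$ we have $Z_1=0$, so these functions span all polynomial functions of degree at most $k$. This is what Step 1 required. ∎

## 5. Indistinguishable $k$-wise independent inputs

Besides the filler, the example needs two spectra with matching moments and a way to assign roles to the registers.

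### 5.1. Two spectra with the same moments

Moment-matched pairs built from Chebyshev nodes are standard; see for example [KV17]. We need exact matching with integer multiplicities.

**Lemma 4.** *Let $2\le k\le c\log\min\{n,d\}$. There are integers $r<D$ with $r+D\le d$, a number $h\in[1/n,1/8]$, and sorted vectors $y^0,y^1\in\mathbb R_{\ge0}^r$ with the following properties.*

1. *Both vectors have sum $h$, and their power sums agree up to degree $k$.*
2. *$\|y^0-y^1\|_1\ge c\min\{1,\varphi/k\}$.*
3. *Put $x=(1-h)/D$. For each integer $\ell\in[n/2,n]$, the numbers $x$ and $y_i^0$, multiplied by $\ell/(1-2h)$, satisfy the hypotheses of Lemma 3.*

*Proof.* Put $\kappa=c_0/(2\sqrt n)$ and $C_1=\max\{40,4/c_0\}$.

*Case $d\le C_1\sqrt n$.* Let $d'=\min\{d,\lfloor\sqrt n/200\rfloor\}$, so that $d'\asymp d$. Put
$$m=\Big\lfloor\frac{d'}{8(k+1)}\Big\rfloor,\qquad r=m(k+1),\qquad D=7r,\qquad h=\frac18.$$
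Then $x=1/(8r)$. Let $T_{k+1}$ be the Chebyshev polynomial. Form $y^e$ from $m$ copies of $x+\kappa a$ for each root $a$ of $T_{k+1}-(-1)^e$, counted with multiplicity.

The two polynomials differ only in their constant terms, and their roots sum to zero. This proves (1) of the lemma. The counting functions of the roots differ by $\pm1$ almost everywhere on $[-1,1]$. Hence $\|y^0-y^1\|_1=2m\kappa\ge cd/(k\sqrt n)$. The dense hypotheses hold, with $N=6r$ and $\Lambda\ge N/2\ge cd$.

*Case $d>C_1\sqrt n$.* Here $\varphi^2=d/\sqrt n$. Put $j=\lfloor\min\{k,\varphi\}\rfloor$ and
$$a_i=\sin^2\frac{\pi i}{8k}\quad(0\le i\le4k),\qquad W(\sin^2\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^4.$$
Then $W$ is a polynomial of degree $2j-2$. Let $\epsilon_i=\frac12$ at the two endpoints and $\epsilon_i=1$ otherwise. Discrete orthogonality of cosines gives $\sum_i(-1)^i\epsilon_if(a_i)=0$ for every polynomial $f$ of degree less than $4k$.

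Give $a_i$ the weight
$$m_i=c_2\sqrt n\,j^3k^{-1}\epsilon_iW(a_i),$$
where $c_2$ is a small constant. The even nodes and the odd nodes then have equal weighted moments of degrees $0,\dots,k$. Since $W(a_i)\le\min\{1,(4k/(ji))^4\}$,
$$\sum_im_i\le Cc_2\sqrt n\,j^2\le Cc_2d,\qquad\sum_im_ia_i\le Cc_2\sqrt n.$$

Let $g_i$ be the distance from $a_i$ to the nearest other node. The piecewise linear function with values $(-1)^ig_i/2$ at the nodes is $1$-Lipschitz. For $1\le i\le k/j$ we have $g_i\ge ci/k^2$ and $W(a_i)\ge c$. So this function separates the two weighted sets by
$$\tfrac12\sum_im_ig_i\ge cc_2\sqrt n\,j/k.$$
Their total weights are equal, so we may shift the function to vanish at $0$.

Round each weight down to an integer. The power sums of the two resulting multisets differ by at most $4k+1$. To repair this, let $m=\lceil n^{1/4}\rceil$. Add to the first multiset $m$ copies of the roots of $T_k(2a-1)$. Add to the second $m$ copies of the roots of the monic degree-$k$ polynomial whose first $k$ power sums restore equality.

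These roots are real and lie in $[0,1]$. Indeed, their power sums differ from the Chebyshev ones by numbers $\delta_t$ with $|\delta_t|\le5k/m$. This multiplies the reversed polynomial by $\exp(-\sum_{t\le k}\delta_tz^t/t)$ modulo $z^{k+1}$, and so changes its coefficients by at most $C^k/m$. The monic Chebyshev polynomial on $[0,1]$ alternates between $\pm2\cdot4^{-k}$ at $k+1$ points. Since $k\le c\log n$, these sign changes persist.

Rounding and repair change the sizes, the sums and the separation by $O(kn^{1/4})$, which is negligible compared with $\sqrt n/k$. Pad both multisets with zeros to length $r=\lfloor d/4\rfloor$, and multiply them by $\kappa$. Put $D=\lceil d/2\rceil$. The two vectors are at distance at least $cj/k$, and their common sum satisfies $c/k\le h\le\frac18$. Finally $x\le\kappa$ and $N\ge10\sqrt n$. The sparse hypotheses therefore hold, with $\Lambda=\sqrt\ell$. ∎

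### 5.2. Assigning the registers

The filler exists only on sufficiently many registers, so we remove the tail of the binomial distribution.

**Lemma 5.** *Let $h\in[1/n,1/8]$ and $2\le k\le c\log n$. There is an exchangeable random labelling of $n$ registers by $\mathsf A,\mathsf B,\mathsf F$ with the following properties. Any $k$ labels are independent with probabilities $h,h,1-2h$. The law is invariant under exchanging $\mathsf A$ and $\mathsf B$. At least $n/2$ labels are always $\mathsf F$.*

*Proof.* The law $\mathrm{Bin}(n,2h)$ has mass at most $e^{-n/8}$ above $n/2$. Each of the $k+1$ consecutive integers starting at its mode has mass at least $(n+1)^{-k-1}$. Replace each atom above $n/2$ by its Lagrange interpolation weights on these integers. This preserves the moments of degrees $0,\dots,k$. The weights have modulus at most $n^k$, so all masses stay nonnegative.

Draw a number from the modified law, and choose a uniformly random set of that many registers. Label them $\mathsf A$ or $\mathsf B$ by fair coins, and label the rest $\mathsf F$. The law of any $k$ labels depends only on the first $k$ moments of the number drawn. ∎

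### 5.3. The example

**Theorem 6 (Indistinguishable inputs).** *There is an absolute constant $c>0$ such that the following holds whenever $2\le k\le c\log\min\{n,d\}$. There are permutation-invariant, $k$-wise independent inputs $\omega_0,\omega_1$, with targets $\rho_0,\rho_1$ on $\mathbb C^d$, such that*
$$\tfrac12\|\operatorname{spec}\rho_0-\operatorname{spec}\rho_1\|_1\ge c\min\{1,\varphi/k\}$$
*and*
$$\int U^{\otimes n}\omega_0U^{\dagger\otimes n}\,dU=\int U^{\otimes n}\omega_1U^{\dagger\otimes n}\,dU.\tag{13}$$
*In particular, WSS has the same outcome law on both inputs, and $R_k(n,d)\ge\frac c2\min\{1,\varphi/k\}$.*

*Proof.* Take the data of Lemma 4. Choose orthogonal subspaces $\mathcal H_{\mathsf A},\mathcal H_{\mathsf B},\mathcal H_{\mathsf F}$ of $\mathbb C^d$, of dimensions $r$, $r$ and $N=D-r$. Put $\sigma_e=\operatorname{diag}(y^e)/h$ and
$$\rho_e=h\,\sigma_e\oplus(1-h)\frac{I_D}D\qquad\text{on }\mathcal H_{\mathsf A}\oplus(\mathcal H_{\mathsf B}\oplus\mathcal H_{\mathsf F}).$$
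The spectra are separated as claimed, by equation (1) and Lemma 4.

Prepare $\omega_e$ as follows.

1. Draw labels from Lemma 5.
2. Put $\sigma_e$, supported on $\mathcal H_{\mathsf A}$, in every $\mathsf A$ register.
3. Put $\sigma_{1-e}$, supported on $\mathcal H_{\mathsf B}$, in every $\mathsf B$ register.
4. Put the filler $\tau_\ell$, supported on $\mathcal H_{\mathsf F}^{\otimes\ell}$, in the $\ell$ registers labelled $\mathsf F$.
5. Apply one Haar-random unitary of $\mathcal H_{\mathsf B}\oplus\mathcal H_{\mathsf F}$ to all registers.

**Step 1** *(the marginals are exact).* For $t\le k$, the filler has
$$v_t=\frac{Dx^t-h^t\operatorname{Tr}\sigma_{1-e}^t}{(1-2h)^t}.$$
This depends on neither $\ell$ nor $e$.

Fix $k$ registers and condition on which of them are labelled $\mathsf A$. Those registers hold independent copies of $\sigma_e$. The other $j$ registers are independently labelled $\mathsf B$ or $\mathsf F$. A permutation $\pi$ of these $j$ registers has expectation zero unless the labels are constant on each of its cycles. Summing over such labellings, its expectation is
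$$\prod_{\text{cycles }o}\frac{h^{|o|}\operatorname{Tr}\sigma_{1-e}^{|o|}+(1-2h)^{|o|}v_{|o|}}{(1-h)^{|o|}}=\prod_{\text{cycles }o}D^{1-|o|}.$$
The state of the $j$ registers is $U(D)$-invariant, so it equals $(I_D/D)^{\otimes j}$. Averaging over the positions of the $\mathsf A$ labels gives $\rho_e^{\otimes k}$.

**Step 2** *(the rotated inputs coincide).* Consider the two states before the last preparation step. The unitary that exchanges $\mathcal H_{\mathsf A}$ and $\mathcal H_{\mathsf B}$, applied to every register, maps one to the other. This uses the symmetry of the labelling under $\mathsf A\leftrightarrow\mathsf B$. The Haar integral over $U(d)$ absorbs both this unitary and the last preparation step. This proves (13).

**Step 3** *(the lower bound).* Each state $U^{\otimes n}\omega_eU^{\dagger\otimes n}$ is an admissible input with target spectrum $\operatorname{spec}\rho_e$. By (13), the output law of any estimator, averaged over $U$, is the same for both values of $e$. By the triangle inequality, one of the two average errors is at least half the distance between the spectra. ∎

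## 6. A matching estimator

Notation in this section is independent of Sections 4 and 5. Until Theorem 9, assume that $L=\min\{k,\log d\}$ exceeds a large constant and that $\varphi\le L$. Put
$$s=\sqrt{n/2},\qquad\ell=\lfloor L/2\rfloor-1.$$
Then $2\ell+2\le k$ and $2^{\ell/2}\le d^{1/4}$. Moreover,
$$cd/\log^2d\le\min\{d,s\}\le\min\{d,\sqrt{ds}\}\le Cs\varphi.\tag{14}$$

### 6.1. The estimator

On $m$ registers, enlarge each local space by a basis vector $e_0$, and add an auxiliary register. Let $J$ be the sum of the $m$ swaps with the auxiliary register. Let $\iota\psi=e_0\otimes\psi$ for $\psi\in(\mathbb C^d)^{\otimes m}$.

Compression by $\iota$ kills every permutation that moves the auxiliary register. So $\iota^\dagger f(J)\iota$ is a central element of the group algebra of $S_m$, and
$$\iota^\dagger(z-J)^{-1}\iota=\sum_\lambda G_\lambda(z)\Pi_\lambda.$$
Here $G_\lambda$ is the Cauchy transform of a probability measure, Kerov's transition measure [Bia98]. Its mean is $\iota^\dagger J\iota=0$ and its variance is $\iota^\dagger J^2\iota=m$. The Nevanlinna representation therefore gives a probability measure $\mu_\lambda$ with
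$$F_\lambda(z):=\frac1{G_\lambda(z)}=z-m\int\frac{\mu_\lambda(dt)}{z-t}.\tag{15}$$

The estimator draws $m\sim\mathrm{Poisson}(s^2)$. If $m>n$, it outputs any spectrum. Otherwise it performs WSS on the first $m$ registers. For a candidate spectrum $\mathbf q$, define
$$\zeta_{\mathbf q}(u)=u+\sum_j\frac{q_j}{u-sq_j},\qquad\Delta_{\mathbf q}(u)=\frac{F_\lambda(s\zeta_{\mathbf q}(u))}s-u,$$
$$\Phi(\mathbf q)=\int_8^{d^3}\!\!\int_{\mathbb R}\frac{s\,|\Delta_{\mathbf q}(t+iy)|}{|t+iy|}\,dt\,dy,\qquad\Psi(\mathbf q)=2^{\ell/2}\Phi(\mathbf q)+\frac{\|s\mathbf q-\lambda/s\|_1^2}{d^2}.$$
The output is a minimiser of $\Psi$ over sorted probability vectors. Expectations over the estimator below are restricted to the event $m\le n$.

### 6.2. The true spectrum fits

**Lemma 7.** *On every $k$-wise independent input, $\mathbb E\Psi(\mathbf p)\le Cs\varphi/L$.*

*Proof.* Work in an eigenbasis of $\rho$. Fix $u$ with $y=\operatorname{Im}u\ge8$, and put
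$$a_j=sp_j,\qquad w=su,\qquad X=s^2\operatorname{diag}(0,p_1,\dots,p_d),\qquad B=(w-X)^{-1}.$$
Let $z=w+\operatorname{Tr}XB=s\zeta_{\mathbf p}(u)$. Since $|\operatorname{Tr}XB|\le s/y$, we have $\operatorname{Im}z\ge7s$.

**Step 1** *(few-body operators as polynomials).* To a polynomial $f$ in the entries of a matrix $M$, associate an operator $\hat f$ by linearity and the rule
$$M_{i_1j_1}\cdots M_{i_rj_r}\ \longmapsto\sum_{t_1,\dots,t_r\text{ distinct}}|j_1\rangle\langle i_1|_{t_1}\cdots|j_r\rangle\langle i_r|_{t_r}.$$
A swap in $J$ acts either on a new register or on one already used. Hence, for a vector $V$ of polynomials, $J\hat V$ corresponds to the vector with entries
$$(MV)_i+\sum_{j,j'}M_{j'j}\frac{\partial V_j}{\partial M_{j'i}}.\tag{16}$$

On a $\mathrm{Poisson}(s^2)$ number of perfect copies,
$$\langle\hat f^\dagger\hat f\rangle=\mathbb E\,|f(X+\sqrt X\,Z)|^2=:\|f\|^2,\tag{17}$$
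where $Z$ has independent standard complex Gaussian entries. Indeed, both sides are sums over partial matchings between the factors of two monomials. An unmatched factor $M_{ij}$ contributes $X_{ij}$. A matched pair contributes $\delta_{jj'}X_{ii'}$.

**Step 2** *(an approximate resolvent).* Put $H=M-X$, $V_r=(BH)^re_0$ and $V=\sum_{r\le\ell}V_r$. For $V_r$, the derivative term in (16) equals
$$\sum_{a+b=r-1}\operatorname{Tr}[M(BH)^aB]\,V_b.$$
Also $(w-M)V=we_0-HV_\ell$. Therefore $(z-J)\hat V=w\iota-\hat E$ on $(\mathbb C^d)^{\otimes m}$, where
$$E=HV_\ell-\operatorname{Tr}[XB]\,V_\ell+\sum_{\substack{a\ge1\\a+b\le\ell-1}}\operatorname{Tr}[XB(BH)^a]\,V_b+\sum_{\substack{a\ge1\\a+b\le\ell}}\operatorname{Tr}[(BH)^a]\,V_b.\tag{18}$$

For $r\ge1$, each monomial in the $0$th entry of $V_r$ contains a factor $M_{0j}$. The corresponding operator annihilates $(\mathbb C^d)^{\otimes m}$. So $\iota^\dagger\hat V=I$.

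Write $F=\sum_\lambda F_\lambda(z)\Pi_\lambda$ and $S=F\iota^\dagger(z-J)^{-1}$. Applying $S$ to the identity before (18) gives $w-F=S\hat E$. By the resolvent identity and (15),
$$SS^\dagger=\frac{\operatorname{Im}F}{\operatorname{Im}z}\preceq\Big(1+\frac m{(\operatorname{Im}z)^2}\Big)I\preceq2I.$$
Hence $|F-w|^2\preceq2\hat E^\dagger\hat E$.

The vector $E$ has degree at most $\ell+1$. So $\hat E^\dagger\hat E$ is a sum of operators acting on at most $k$ registers, and its expectation is the same as on perfect copies. It is also positive, so we may add the terms with $m>n$. By (17),
$$\mathbb E|\Delta_{\mathbf p}(u)|\le\sqrt2\,\|E\|/s.\tag{19}$$

**Step 3** *(the Gaussian estimate).* In (17) we have $BH=AZ$, where $A=B\sqrt X$. Put
$$\theta=\|A\|_2^2=\sum_j\frac{p_j}{|u-a_j|^2}\le y^{-2},\qquad\beta=\|A\|_\infty^2\le\theta.$$
Here $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Frobenius and operator norms.

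We use three standard facts about the Gaussian norm on holomorphic polynomials. Multiplication by $Z_{ji}$ has adjoint $\partial_{ji}$. If $f$ is homogeneous of degree $r$, then $\sum_{i,j}\|\partial_{ji}f\|^2=r\|f\|^2$. If $f,g$ are homogeneous of degrees $a,b$, then $\|fg\|^2\le2^{a+b}\|f\|^2\|g\|^2$.

Let $W$ be a vector of homogeneous polynomials of degree $r$. The first fact gives
$$\|(ZW)_j\|^2=\|W\|^2+\sum_{i,i'}\langle\partial_{ji'}W_i,\partial_{ji}W_{i'}\rangle\le\|W\|^2+\sum_{i,i'}\|\partial_{ji'}W_i\|^2.$$
So, for a diagonal matrix $\Gamma$,
$$\|\Gamma ZW\|^2\le(\|\Gamma\|_2^2+r\|\Gamma\|_\infty^2)\,\|W\|^2.\tag{20}$$

Suppose first that $\ell\beta\le3/64$. Then $\theta+\ell\beta\le1/16$, and (20) gives
$$\|V_b\|\le4^{-b},\qquad\|V_\ell\|\le C4^{-\ell}\theta^{3/2},\qquad\|HV_\ell\|\le s\sqrt{\ell+1}\,\|V_\ell\|.$$

For $1\le a\le\ell$, the gradient of $\operatorname{Tr}[\Gamma(AZ)^a]$ is, up to transposition, a sum of $a$ matrices $A_1ZA_2\cdots ZA_a$. In each of them, one $A_i$ is $\Gamma A$ and the others are $A$. Applying (20) to each column bounds the squared norm of such a matrix by $a\,16^{1-a}\|\Gamma A\|_2^2$. The second fact then gives
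$$\|\operatorname{Tr}[\Gamma(AZ)^a]\|\le a\,4^{1-a}\|\Gamma A\|_2.$$
Inserting these bounds in (18) and using the third fact, we obtain
$$\|E\|\le C\big(s\,2^{-\ell}\theta^{3/2}+\|XBA\|_2+\|A\|_2\big).$$

If $\ell\beta>3/64$, run Steps 2 and 3 with $3$ in place of $\ell$. This is allowed because $\beta\le1/64$. In this case $\theta^{3/2}\le1\le C\ell^2\beta^2$. In both cases, (19) gives
$$\mathbb E|\Delta_{\mathbf p}(u)|\le C\Big[2^{-\ell}\theta^{3/2}+\ell^2\beta^2+\frac1s\sum_j\sqrt{p_j}\Big(\frac{a_j}{|u-a_j|^2}+\frac1{|u-a_j|}\Big)\Big].\tag{21}$$

**Step 4** *(integration).* Let $u=t+iy$ and $a\ge0$. Cauchy–Schwarz and the inequality $a\le|u|+|u-a|$ give
$$\int\frac{dt}{|u||u-a|}\le\frac\pi y,\qquad\int\frac{a\,dt}{|u||u-a|^2}\le\frac{2\pi\min\{1,a\}}y.$$
Multiply (21) by $s/|u|$. Use $\theta^{3/2}\le\theta/y$ and $\beta^2\le y^{-2}\sum_jp_j^2/|u-a_j|^2$. The integrals in $t$ of the three terms are then at most
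$$C2^{-\ell}\min\{d,s\}/y^2,\qquad C\ell^2/y^3,\qquad C\sqrt d/y.$$
Hence
$$\mathbb E\Phi(\mathbf p)\le C\big(2^{-\ell}\min\{d,s\}+\ell^2+\sqrt d\log d\big).$$
By (14), $2^{\ell/2}\mathbb E\Phi(\mathbf p)\le Cs\varphi/L$.

Finally, Proposition 2 gives $\mathbb E[\|\lambda-m\mathbf p\|_1^2\mid m]\le d^2m$; for $m\le1$ this bound is trivial. Also $\mathbb E(m-s^2)^2\le s^2$. So the second term of $\Psi(\mathbf p)$ has expectation $O(1)$. ∎

### 6.3. Spectra that fit are close

**Lemma 8.** *For every outcome with $m\le n$ and all spectra $\mathbf p,\mathbf q$,*
$$s\|\mathbf p-\mathbf q\|_1\le C\big(s\varphi/L+\Psi(\mathbf p)+\Psi(\mathbf q)\big).$$

*Proof.* Let $a=s\mathbf p$ and $a'=s\mathbf q$, and let $\Xi$ be as in (1).

**Step 1** *(the smoothed difference).* By (15), $|F_\lambda'-1|\le2/49$ on the half-plane $\operatorname{Im}z\ge7s$. For $\operatorname{Im}u\ge8$ we therefore have $|\zeta_{\mathbf p}-\zeta_{\mathbf q}|\le2(|\Delta_{\mathbf p}|+|\Delta_{\mathbf q}|)$. Moreover,
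$$\int\frac{\Xi(t)\,dt}{(u-t)^2}=\sum_j\Big(\frac1{u-a_j}-\frac1{u-a_j'}\Big)=\frac su\big(\zeta_{\mathbf p}(u)-\zeta_{\mathbf q}(u)\big).$$
Let $\mathcal P_y$ be the Poisson kernel of the upper half-plane. The modulus of the left side bounds $\pi|\partial_y(\mathcal P_y*\Xi)|$ at the point $\operatorname{Re}u$. Integrating gives
$$\|\mathcal P_8*\Xi-\mathcal P_{d^3}*\Xi\|_1\le\Phi(\mathbf p)+\Phi(\mathbf q).\tag{22}$$

**Step 2** *(a band-limited test function).* Let $f'=\operatorname{sign}\Xi$. Then $\|\Xi\|_1=\sum_j(f(a_j)-f(a_j'))$. Since $\Xi$ is integer-valued, $\|f'\|_1\le\|\Xi\|_1$.

Define an even function $g$ by $g(\sqrt{t(t+1)})=f(t)$ for $t\ge0$. It satisfies $|g'(v)|\le\min\{1,2|v|\}$. For $K\ge1$, let $g_K$ be its convolution with the probability density proportional to $(\sin(Kv/4)/v)^4$. Then
$$|g_K(v)-g(v)|\le C\min\{K^{-1},\ |v|K^{-1}+K^{-2}\}.$$

The function $g_K$ is even and entire, and $|g_K'(v)|\le e^{K|\operatorname{Im}v|}$. Hence $\tilde f(t)=g_K(\sqrt{t(t+1)})$ is entire of exponential type at most $K$. With $v=\sqrt{t(t+1)}$,
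$$\tilde f'(t)=\frac{g_K'(v)}v\cdot\frac{2t+1}2.$$
For real $t$, either $v$ is real or $|v|\le\frac12$. The maximum principle gives $|g_K'(v)/v|\le e^K$ for $|v|\le1$. Therefore, on the real line,
$$\|\tilde f'\|_\infty\le2e^K,\qquad\|\tilde f'\|_1\le\|g_K'\|_1+2e^K\le2\|\Xi\|_1+2e^K.$$

Take $K=c_3\ell$, where $c_3$ is a small constant. The total error from replacing $f$ by $\tilde f$ at the points $a_j,a_j'$ is at most $Cd/K$. Since $\sum_j\sqrt{a_j}\le\sqrt{ds}$, it is also at most $C(\sqrt{ds}/K+d/K^2)$. Use the first bound if $n\ge d^2$. Otherwise use the second, together with $d/s\asymp\varphi^2$ and $\varphi\le L$. In both cases,
$$\|\Xi\|_1\le Cs\varphi/L+\Big|\int\tilde f'\,\Xi\Big|.\tag{23}$$

**Step 3** *(undoing the smoothing).* Let $\chi$ have Fourier transform $e^{8|\xi|}$ for $|\xi|\le K+1$, decreasing linearly to zero at $|\xi|=K+2$. Then $\|\chi\|_1\le C(\|\hat\chi\|_2+\|\hat\chi'\|_2)\le e^{CK}$. By the Paley–Wiener theorem, $\tilde f'=\tilde f'*\chi*\mathcal P_8$. Thus
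$$\int\tilde f'\,\Xi=\int(\tilde f'*\chi)(\mathcal P_8*\Xi).$$
By (22) and $\|\mathcal P_{d^3}*\Xi\|_\infty\le\|\Xi\|_1/d^3$, this has modulus at most
$$e^{CK}\Big(\Phi(\mathbf p)+\Phi(\mathbf q)+\frac{1+\|\Xi\|_1^2}{d^3}\Big).$$
Choose $c_3$ so that $e^{CK}\le2^{\ell/2}\le d$. Since $\|\Xi\|_1^2\le2\|a-\lambda/s\|_1^2+2\|a'-\lambda/s\|_1^2$, the last display is at most $1+2\Psi(\mathbf p)+2\Psi(\mathbf q)$. Insert this in (23). ∎

### 6.4. The main result

**Theorem 9 (Minimax error under $k$-wise independence).** *There are absolute constants $c,C,d_0$ such that, for all $d\ge d_0$, $n\ge1$ and $k\ge2$,*
$$c\min\{1,\varphi/L\}\le R_k(n,d)\le C\min\{1,\varphi/L\},\qquad L=\min\{k,\log d\}.$$

*Proof.* *Upper bound.* If $\varphi>L$, there is nothing to prove. If $L$ is bounded by an absolute constant, Proposition 2 suffices. Otherwise, the minimiser satisfies $\Psi(\hat{\mathbf p})\le\Psi(\mathbf p)$. Lemmas 7 and 8 then bound the expected error on the event $m\le n$ by $C\varphi/L$. The event $m>n$ has probability at most $e^{-cn}\le C\varphi/L$.

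*Lower bound.* By monotonicity in $n$ we may assume $n\ge d$, because $\varphi(d,d)=d^{1/4}\ge L$. If $k\le c\log d$, apply Theorem 6.

Otherwise $L\asymp\log d$, and we use the fact that perfect copies are admissible. Wang [Wan26, Theorem 5.15] proves the following for sufficiently large $d$ and sufficiently small $\delta$. Estimating the spectrum to total variation error $\delta$ with probability $2/3$ requires
$$\Omega\big(d^2\min\{(\delta\log d)^{-2},(\delta\log d)^{-4}\}\big)$$
perfect copies. Markov's inequality turns this into $R_k(n,d)\ge c\min\{1,\varphi/\log d\}$. ∎

## 7. What if the marginals are only approximately correct?

For $2\le k\le n$ and $0\le\varepsilon\le1$, let $R_{k,\varepsilon}(n,d)$ be the minimax error over inputs whose $k$-body marginals are all within trace distance $\varepsilon$ of $\rho^{\otimes k}$.

**Proposition 10 (A dimension-dependent floor).** *For $d\ge2$,*
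$$R_{k,\varepsilon}(n,d)\ge c\min\{1,\sqrt{d\varepsilon/k}\}.$$
*Consequently, for $d\ge d_0$,*
$$\frac ck\min\Big\{1,\frac d{\sqrt n}+\sqrt{d\varepsilon}\Big\}\le R_{k,\varepsilon}(n,d)\le\min\Big\{1,\frac d{\sqrt n}+\sqrt{d\varepsilon}\Big\}.$$

*Proof.* We may take $d$ even, by leaving one dimension unused. Let $\sigma$ have eigenvalues $(1\pm2\delta)/d$, each with multiplicity $d/2$. O'Donnell and Wright [OW15, Section 4] show that the $\chi^2$-divergence of the WSS law of $\sigma^{\otimes k}$ from that of $(I/d)^{\otimes k}$ is at most $\exp((4k\delta^2/d)^2)-1$.

Take $\delta=\min\{\frac12,\sqrt{d\varepsilon/(4k)}\}$ and $\omega=\int(U\sigma U^\dagger)^{\otimes n}\,dU$. The $k$-body marginals of $\omega$ are scalar on each Schur–Weyl block. Their trace distance from $(I/d)^{\otimes k}$ is therefore the total variation distance between the two WSS laws, which is at most $\varepsilon$.

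So $\omega$ is admissible for the target $I/d$. It is also a mixture of perfect inputs whose spectrum is at distance $\delta$ from uniform. Every estimator thus has worst-case error at least $\delta/2$. The second statement follows by combining this with Theorem 9 and Proposition 2. ∎

**Remark 11.** All inputs in our lower bounds are permutation invariant, and an estimator may shuffle the registers first. Theorem 9 and Proposition 10 therefore also hold when only the *average* $k$-body marginal is constrained, which is the version discussed in [VM26].

## 8. Discussion and open questions

Exact one-body marginals do not permit consistent spectrum estimation [VM26]. Exact two-body marginals give the Keyl–Werner rate. From there the optimal error is of order $\min\{1,\varphi/k\}$, until it reaches the i.i.d. value at $k\asymp\log d$. Three questions remain.

1. **Approximate marginals with growing $k$.** Our bounds on the floor differ by a factor of up to $\sqrt k$. What is the joint dependence on $k$ and $\varepsilon$?
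2. **Efficiency.** We make no claim about the cost of minimising $\Psi$ or of preparing the filler states. Can both be done in time polynomial in $n$ and $d$?
3. **Other spectral properties.** The exchange in Theorem 6 works for any moment-matched pair that satisfies the size conditions of Lemma 4. Does it also give tight bounds for entropy estimation and rank testing?
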